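\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\CTL}{\mathrm{CTL}_2}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\zz}{\langle z\rangle}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}:}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{A Simple Proof of Consistent Estimation and Model Selection\\
for Threshold Autoregressive State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The threshold autoregressive state space model was introduced by Choi, Li, Yau and Zhao to forecast change-points. Their main theorem asserts that a composite likelihood BIC recovers the number of regimes, and that the selected estimator is consistent and asymptotically normal. The difficult step is to exclude models with too many regimes, whose parameters are not identified. In this paper, we give a short proof that never examines these parameters. Specifically, Taylor's formula and a union bound show that an infinitely differentiable model gains only $o_p(\log n)$ in log-likelihood over the truth, and a single product inequality accounts for the serial dependence. The only limit theorems quoted are the uniform ergodic theorem and the martingale central limit theorem. The theorem is not correct as printed: its covariance matrix and the closed form offered for the likelihood must be replaced, and its tacit identifiability assumption can fail. We establish these facts and prove all three conclusions of the corrected theorem. Our consistency results also cover the unidentified case.
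\end{abstract}

keywords: Bayesian information criterion, Change-point, Composite likelihood, Hypercontractivity, Loss of identifiability, Threshold model.

\section{Introduction}

Most of change-point analysis deals with breaks that lie in the past; see \citet{AH13} for a review. To forecast the next break, \citet{Choi24} proposed the threshold autoregressive state space (TASS) model, in which an autoregression changes regime when a latent random walk on the circle crosses a threshold. Inference for this model rests on their Theorem~3, which concerns the consistency of BIC and the consistency and asymptotic normality of a composite likelihood estimator.

Proofs that BIC does not overfit fall broadly into two classes. The first assumes that the larger models are regular and expands the likelihood to second order; see \citet{YBS21} and \citet{FP26} for hidden Markov models. This does not cover superfluous regimes. The second analyzes the larger models near the set of parameters that reproduce the truth. It does so through the class of normalized scores \citep{Keribin00,Gassiat02,GvH13}, through resolution of singularities \citep{Watanabe09}, or, for least squares, through a linear representation \citep{Mendes26}. Among these, \citet{Gassiat02}, which treats a marginal likelihood under Markov switching, is the closest to our setting. The argument of \citet{Choi24} is also of the second kind. It describes the possible limits of the overfitted estimator, expands the score along subsequences, and invokes a law of the iterated logarithm for mixing sequences. For independent samples from mixtures, \citet{NN25} greatly weaken the regularity conditions, at the price of a penalty slightly larger than that of BIC.

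We keep the penalty and dispense with the local analysis. Specifically, we cover a $d$-dimensional parameter set by $O(n^{4d/k})$ small balls. On each ball, Taylor's formula of order $k$ places the log-densities, up to a negligible error, in a linear space whose dimension does not depend on $n$. Over such a space, the log-likelihood ratio exceeds $\delta\log n$ with probability $O(n^{-c\delta})$, where $c$ does not depend on the dimension. A union bound with $k$ large then rules out overfitting. What remains is to show that the TASS density is smooth and that the process obeys a product inequality. Neither step requires the regime probabilities to be computed, or a general criterion for geometric ergodicity.

The ingredients are classical. Piecewise Taylor approximation goes back to \citet{KT59}, and letting its order grow in order to remove an exponent is familiar from \citet{Yomdin87}. Averaging a density with the true one, and controlling the resulting log-ratio by a Bernstein-type norm, are standard devices; see \citet{BM93} and \citet[Section 3.4]{vdVW96}. The fourth-moment calculation that yields hypercontractivity follows \citet{Glimm68}, and product inequalities derived from hypercontractivity appear in \citet{GRS75} and \citet{CK88}. Our contribution is the combination of these ideas in Theorem~\ref{thm:LR}, which we have not seen elsewhere, and the direct verification of its hypotheses for the TASS model.

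Theorem~3 of \citet{Choi24} cannot be proved verbatim, because it is false as printed. We prove it with the covariance matrix corrected, with the tacit assumptions of the original proof made explicit, and for the composite likelihood as defined there, namely through the joint density of three observations. The closed form given there for this density is not exact, and the theorem fails for it.

Section~2 describes the model and the two properties that we need. Section~3 states the main theorem and compares it with the original. All proofs are in the Appendix.

\section{The Threshold Autoregressive State Space Model}

\subsection{Model specification}

Let $0=r_0<r_1<\cdots<r_m=1$ and $\lambda_j(x)=a_j+\phi_j(x-a_j)$. The TASS($m$) model is
\[
X_t=\lambda_{S_t}(X_{t-1})+\sigma_{S_t}e_t,\qquad
Y_t=Y_{t-1}+\epsilon_t \pmod 1,\qquad
S_t=j\iff Y_t\in[r_{j-1},r_j),
\]
where the variables $e_t\sim N(0,1)$ and $\epsilon_t\sim\mathrm{Gamma}(\alpha,\beta)$ are all independent. The gamma density is $\gamma_{\alpha,\beta}(x)=\beta^\alpha x^{\alpha-1}e^{-\beta x}/\Gamma(\alpha)$. The parameter
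$\theta=((\phi_j,a_j,\sigma_j)_{j\le m},r_1,\ldots,r_{m-1},\alpha,\beta)$
ranges over the open convex set $\mathcal O_m$ on which $|\phi_j|<1$, $\sigma_j,\alpha,\beta>0$ and the thresholds are ordered as above.

As in \citet{Choi24}, the process is taken to be stationary. The uniform law is invariant under rotations, so we let $\{Y_t\}_{t\in\mathbb Z}$ have uniform marginals, and we obtain $\{X_t\}$ by iterating the recursion backwards. With $\Phi_i=\prod_{j=0}^{i-1}\phi_{S_{-j}}$, put
\begin{equation}\label{eq:muv}
\mu_k=\sum_{0\le i<k}\Phi_i(1-\phi_{S_{-i}})a_{S_{-i}},\qquad
v_k=\sum_{0\le i<k}\Phi_i^2\sigma_{S_{-i}}^2,\qquad 1\le k\le\infty .
\end{equation}
Given the latent path, $X_0\sim N(\mu_\infty,v_\infty)$. Write $\varphi(\cdot\,;\mu,v)$ for the $N(\mu,v)$ density. Then the density of $Z_t=(X_t,X_{t+1},X_{t+2})$ at $z=(x_0,x_1,x_2)$ is
\begin{equation}\label{eq:p}
p_\theta(z)=E_\theta F_\infty,\qquad\text{where}\quad
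F_k=\varphi(x_0;\mu_k,v_k)\prod_{t=1}^2\varphi\big(x_t;\lambda_{S_t}(x_{t-1}),\sigma^2_{S_t}\big),
\end{equation}
and $E_\theta$ averages over the latent path.

\subsection{Probabilistic properties}

Throughout, $\zz=1+|z|^2$, and $\partial^\nu$ is a partial derivative in $\theta$ of order $|\nu|\ge0$. The positive constants $c$ and $C$ may change from line to line. Lemma~\ref{lem:smooth} contains the analytic facts that we use.

\begin{lemma}\label{lem:smooth}
The density $p_\theta(z)$ is continuous in $z$ and infinitely differentiable in $\theta\in\mathcal O_m$. For each compact $K\subset\mathcal O_m$ and each $\nu$, there are $c$ and $C$ such that, for all $\theta\in K$ and $z\in\mathbb R^3$,
\[
e^{-C\zz}\le p_\theta(z)\le Ce^{-c\zz},\qquad
|\partial^\nu p_\theta(z)|\le C\zz^{|\nu|}p_\theta(z).
\]
\end{lemma}

Theorem~\ref{thm:dep} describes the dependence. Its inequality is the one that independent observations satisfy with $q=1$.

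\begin{theorem}\label{thm:dep}
For each $\theta\in\mathcal O_m$ there is $q\geq1$ such that, for all $n$ and all bounded measurable $f$,
\begin{equation}\label{eq:D}
E\exp\Big\{\frac1q\sum_{t=1}^nf(Z_t)\Big\}\le\big(Ee^{f(Z_1)}\big)^{n/q}.
\end{equation}
Moreover, $\{Z_t\}$ is ergodic. If $u(Z_0)$ is a centered square integrable random vector, then
$n^{-1/2}\sum_{t=1}^nu(Z_t)\overset{d}{\to}N\big(0,\sum_{t\in\mathbb Z}E\,u(Z_0)u(Z_t)^\top\big)$,
and the series converges absolutely.
\end{theorem}

\section{Model Estimation and Inference}

\subsection{Consecutive tuple log-likelihood}

For $m=1,\ldots,M$, let $\Theta_m\subset\mathcal O_m$ be nonempty and compact. Labeling conventions and lower bounds on the regime lengths may be built into $\Theta_m$. Following \citet{DY11}, \citet{Choi24} use the criteria
\[
\CTL(\theta)=\sum_{t=1}^{n-2}\log p_\theta(Z_t),\qquad
\BIC(m)=(4m+2)\log n-\frac{2}{C_2}\CTL(\hat\theta_m),\qquad C_2=\frac{3(n-2)}n .
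\]
Here $\hat\theta_m$ maximizes $\CTL$ over $\Theta_m$, and $\hat m$ minimizes $\BIC(m)$. Ties are broken in any measurable way.

The next theorem bounds the gain from overfitting. It is not specific to the TASS model, and it assumes neither identifiability nor a nonsingular information matrix.

\begin{theorem}\label{thm:LR}
Let $Z_1,Z_2,\ldots$ have a common positive density $p$ and satisfy \eqref{eq:D}. Let $p_\theta$ be probability densities, infinitely differentiable in $\theta$ on a neighborhood of a compact convex set $K\subset\mathbb R^d$. Put $f_\theta=\log\{(p_\theta+p)/(2p)\}$, and suppose that $E\sup_{\theta\in K}|\partial^\nu f_\theta(Z_1)|<\infty$ for all $\nu$. Then, for every $\delta>0$,
\[
P\Big(\sup_{\theta\in K}\sum_{t=1}^n\log\frac{p_\theta(Z_t)}{p(Z_t)}>\delta\log n\Big)\to0 .
\]
\end{theorem}

\subsection{Model selection}

Let the true parameter be $\theta^o\in\Theta_{m_o}$, with $m_o\le M$. Let $m_*$ be the least $m$ for which $\{\theta\in\Theta_m:p_\theta=p_{\theta^o}\}$ is nonempty, and let $\Theta_*$ be this set for $m=m_*$. With $\ell_t(\theta)=\log p_\theta(Z_t)$, define
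\[
\Sigma_1=E\nabla^2\ell_0(\theta^o),\qquad
\Sigma_2=\mathrm{Var}\,\nabla\ell_0(\theta^o),\qquad
\Omega=\sum_{t\in\mathbb Z}\mathrm{Cov}\big(\nabla\ell_0(\theta^o),\nabla\ell_t(\theta^o)\big).
\]
We call $\theta^o$ \emph{identifiable} if $m_*=m_o$ and $\Theta_*=\{\theta^o\}$. The main theorem is as follows.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] With no further assumption, $P(\hat m=m_*)\to1$ and $\mathrm{dist}(\hat\theta_{m_*},\Theta_*)\to0$ almost surely. If the true triples $(\phi_j,a_j,\sigma_j)$ are distinct, then $m_*=m_o$.
\item[(b)] If $\theta^o$ is identifiable, then $\hat m\overset{p}{\to}m_o$ and $\hat\theta_{\hat m}\overset{p}{\to}\theta^o$.
\item[(c)] If in addition $\theta^o$ is an interior point of $\Theta_{m_o}$ and $\Sigma_1$ is invertible, then
\[
\sqrt n\,(\hat\theta_{\hat m}-\theta^o)\overset{d}{\to}N\big(0,\Sigma_1^{-1}\Omega\,\Sigma_1^{-1}\big).
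\]
\end{enumerate}
\end{theorem}

\subsection{Comparisons with the original statement}

The conditions in (b) and (c) are all used by \citet{Choi24}. Their statement contains $\Sigma_1^{-1}$, and their expansion of the score needs an interior point. Their proof asserts that the limiting criterion has a unique maximizer and is strictly smaller for $m<m_o$, which is identifiability.

Two formulas differ from theirs. First, they give the covariance as $\Sigma_2\Sigma_1^{-1}\Sigma_2$. Second, their equations (7) and (8) define $\CTL$ through the joint density \eqref{eq:p}, but their Proposition~1 evaluates that density as
\[
\tilde p_\theta(z)=\sum_{i,j,k}w_{ijk}\,
\varphi\Big(x_0;a_i,\frac{\sigma_i^2}{1-\phi_i^2}\Big)\,
\varphi\big(x_1;\lambda_j(x_0),\sigma_j^2\big)\,
\varphi\big(x_2;\lambda_k(\lambda_j(x_0)),\phi_k^2\sigma_j^2+\sigma_k^2\big),
\]
where $w_{ijk}=P_\theta(S_0=i,S_1=j,S_2=k)$. The first normal factor treats the current regime as if it had always been in force, and the last one omits the conditioning on $x_1$. The following proposition shows that both formulas have to be changed and that identifiability is not automatic. It is not used in the proof of Theorem~\ref{thm:main}.

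\begin{prop}\label{prop:need}
\begin{enumerate}
\item[(i)] Whenever $\Sigma_1$ is invertible, $\Sigma_2\Sigma_1^{-1}\Sigma_2$ is negative definite.
\item[(ii)] There are $\theta^o,\theta'\in\mathcal O_2$ such that, for every $\Theta_2$ containing both, the maximizer of $\sum_t\log\tilde p_\theta(Z_t)$ over $\Theta_2$ is inconsistent at $\theta^o$.
\item[(iii)] If $m=1$, then $p_\theta$ does not depend on $(\alpha,\beta)$. If $m=2$, $\phi_1=\phi_2=0$ and $r_1=1/2$, then infinitely many pairs $(\alpha,\beta)$ give one and the same $p_\theta$, whatever the values of $a_j$ and $\sigma_j$.
\end{enumerate}
\end{prop}

\appendix
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:smooth}.}
Fix $\rho<1$ with $|\phi_j|<\rho$ on $K$ for all $j$. Unless indicated otherwise, constants are uniform in $\theta\in K$, $z$, $k$ and the regime sequence.

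\step{1. The normal factor}
Fix the regime sequence. The $i$th terms in \eqref{eq:muv}, and each of their derivatives in $\theta$, are $O(\rho^i)$. Also, $v_k\ge\min_j\sigma_j^2$. Thus $F_k$ stays in a compact family of nondegenerate trivariate normal densities, and
\begin{equation}\label{eq:F}
e^{-C\zz}\le F_k\le Ce^{-c\zz},\qquad
|\partial^\nu F_k|\le C\zz^{|\nu|}F_k,\qquad
|\partial^\nu(F_{k+1}-F_k)|\le C\rho^k .
\end{equation}
The last bound follows from the chain rule and the mean value theorem, since on this family every derivative of the density in its mean and covariance is bounded uniformly in $z$. The first bound, with $k=\infty$, gives the two-sided bound on $p_\theta$ and its continuity in $z$.

\step{2. The latent factor}
Both $F_k$ and $F_{k+1}$ involve only $S_{-k},\ldots,S_2$. We change variables so that the thresholds do not move with $\theta$. Let $T$ be the piecewise linear map with knots $T(j/m)=r_j$, extended by $T(u+1)=T(u)+1$. Put $U_t=T^{-1}(Y_{-k}+\epsilon_{1-k}+\cdots+\epsilon_t)$. Then $S_t=1+(\lfloor mU_t\rfloor\bmod m)$, and $(U_{-k},\ldots,U_2)$ has density
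\[
w_k=\prod_{t=-k}^2T'(u_t)\prod_{t=1-k}^2\gamma_{\alpha,\beta}(\epsilon_t),
\qquad \epsilon_t=T(u_t)-T(u_{t-1}),
\]
on the fixed set where $0\le u_{-k}<1$ and $d_t:=u_t-u_{t-1}>0$.

Both $T'(u_t)$ and $\epsilon_t/d_t$ are averages of the slopes $m(r_j-r_{j-1})$, with weights free of $\theta$. Their logarithms therefore have bounded derivatives of every order. Hence every derivative of $\log w_k$ of positive order is $O(A_k)$, and
\begin{equation}\label{eq:w}
|\partial^\nu w_k|\le CA_k^{|\nu|}w_k,\qquad\text{where}\quad
A_k=\sum_{t=1-k}^2(\epsilon_t+|\log\epsilon_t|)\ge k .
\end{equation}
For fixed $k$, the right side is at most a constant times $\prod_td_t^{\,c-1}e^{-cd_t}$, so we may differentiate under the integral sign. The summands of $A_k$ are independent and have a uniformly bounded exponential moment. By the inequalities of Minkowski and Chernoff, there is a constant $b$ such that
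\begin{equation}\label{eq:A}
E_\theta A_k^{2|\nu|}\le Ck^{2|\nu|},\qquad P_\theta(A_k>bk)\le\rho^{2k}.
\end{equation}

\step{3. Passage to the limit}
Let $p^{(k)}_\theta=\int F_kw_k\,du=E_\theta F_k$, which tends to $p_\theta$. Leibniz's rule and \eqref{eq:F}--\eqref{eq:A} bound $|\partial^\nu\int(F_{k+1}-F_k)w_k\,du|$ by $Ck^{|\nu|}\rho^k$. Summing over $k$ shows that $p_\theta$ is infinitely differentiable and that
\[
|\partial^\nu(p_\theta-p_\theta^{(k)})|\le Ck^{|\nu|}\rho^k .
\]
For $k\ge\zz$, Leibniz's rule also gives
\[
|\partial^\nu p_\theta^{(k)}|\le CE_\theta\big(A_k^{|\nu|}F_k\big)\le Ck^{|\nu|}\big(p_\theta^{(k)}+\rho^k\big),
\]
where the event $\{A_k>bk\}$ is handled by the Cauchy--Schwarz inequality and \eqref{eq:A}. The two displays yield $|\partial^\nu p_\theta|\le Ck^{|\nu|}(p_\theta+\rho^k)$. Take $k=\lceil C'\zz\rceil$, with the constant $C'\ge1$ so large that $\rho^k\le p_\theta(z)$. \done

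\pf{Theorem~\ref{thm:dep}}
Let $\pi$ be the law of $\xi_t=(X_t,Y_t)$.

\step{1. Forgetting the initial state}
Let $\pi_l$ be the law of $(\mu_l+\sqrt{v_l}\,e_0,Y_0)$, which involves the latent path only through $(Y_{-l},\ldots,Y_0)$. We compare both $\pi$ and the law of $\xi_0$ given $\xi_{-2l}=(x,y)$ with $\pi_l$.

The conditioning multiplies the law of $(Y_{-l},\ldots,Y_0)$ by $h_l(Y_{-l}-y)$, where $h_l$ is the density of a $\mathrm{Gamma}(l\alpha,\beta)$ variable modulo one. Its Fourier series gives
\[
\sup|h_l-1|\le\sum_{j\ne0}(1+4\pi^2j^2/\beta^2)^{-l\alpha/2}\to0\qquad(l\to\infty).
\]
Given the latent path, $X_0$ is $N(\mu_{2l}+\Phi_{2l}x,v_{2l})$ under the conditioning and $N(\mu_\infty,v_\infty)$ without it. At a point $x'$, both log-densities are within $C\rho^l(1+x^2+x'^2)$ of $\log\varphi(x';\mu_l,v_l)$, where $\max_j|\phi_j|<\rho<1$. Integrating over the latent path, we find that both laws have log-densities relative to $\pi_l$ bounded by $\delta_l(1+x^2+x'^2)$, with $\delta_l\to0$.

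Consequently, for large $l$ the $2l$-step transition law has a density $\kappa_l$ relative to $\pi$, and $|\log\kappa_l|\le2\delta_l(1+x^2+x'^2)$. Since $Ee^{cX_0^2}<\infty$ for some $c$, dominated convergence gives $\kappa_l\to1$ in $L^4(\pi\otimes\pi)$. Fix $l$ with $\|\kappa_l-1\|_4\le1/2$.

\step{2. The product inequality}
Let $H$ be the transition operator of the stationary Markov chain $W_t=(\xi_t,\xi_{t+1},\xi_{t+2})$, and let $Q=H^k$ with $k=2l+2$. Relative to the law of $W_0$, the kernel of $Q$ is $\kappa_l$, evaluated at the last entry of one triple and the first entry of the other. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Q}
\|Qu\|_2\le\|Qu\|_4\le\|\kappa_l-1\|_4\|u\|_2\le\tfrac12\|u\|_2\qquad\text{if } Eu=0 .
\end{equation}
Write any $h\in L^2$ as $a+u$, with $a$ constant and $Eu=0$, and put $v=Qu$. Since $Ev=0$ and $4av^3\le2a^2v^2+2v^4$,
\[
\|Qh\|_4^4=E(a+v)^4\le a^4+8a^2Ev^2+3Ev^4\le(a^2+\|u\|_2^2)^2=\|h\|_2^4 .
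\]
So for $g=e^{f/4}$, the operator $h\mapsto g\,Qh$ has norm at most $\|g\|_4$ on $L^2$. By the Markov property,
\[
E\prod_{i=1}^sg(Z_{ik})=E\,(gQ)^s1\le\|g\|_4^s=(Ee^{f(Z_1)})^{s/4}.
\]
H\"older's inequality over the $k$ residue classes of $t$ modulo $k$ now gives \eqref{eq:D} with $q=4k$.

\step{3. Limit theorems}
By \eqref{eq:Q}, $\|H^tu\|_2\le2^{-\lfloor t/k\rfloor}\|u\|_2$ for centered $u$. Hence the chain is ergodic and the covariances are summable. By the Cram\'er--Wold device, it suffices to treat scalar $u$. As in \citet{GL78}, put $h=\sum_{t\ge0}H^tu$, so that $u=h-Hh$. Then $\sum_{t=1}^nu(W_t)$ differs by $O_p(1)$ from the sum of the martingale differences $h(W_t)-Hh(W_{t-1})$. Their variance is
\[
Eh^2-E(Hh)^2=E\,u(2h-u)=\sum_{t\in\mathbb Z}E\,u(W_0)u(W_t).
\]
A sum of $n$ stationary ergodic martingale differences with variance $\tau^2<\infty$, divided by $\sqrt n$, converges in law to $N(0,\tau^2)$ \citep{Billingsley61}. This proves the last assertion. \done

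\bigskip
The proof of Theorem~\ref{thm:LR} rests on the following bound for linear spaces, in which the dimension enters only through the prefactor. We abbreviate $Eg(Z_1)$ to $Eg$.

\begin{lemma}\label{lem:linear}
Let $Z_1,Z_2,\ldots$ be identically distributed and satisfy \eqref{eq:D}. Let $V$ be a linear space of bounded measurable functions with $\dim V\le N$, and let $x>0$. With probability at least $1-5^Ne^{-x/(64q)}$,
\[
\sum_{t=1}^ng(Z_t)\le\frac x2+n(Ee^g-1)\qquad\text{for all $g\in V$ with $g\ge-1$.}
\]
\end{lemma}

\noindent\textbf{Proof:}
Put $\psi(u)=e^u-1-u$ and $\Psi(u)=\psi(|u|)$. The function $\Psi$ is even and convex, and its power series shows that $\psi(u/8)\le\Psi(u)/64$. Also, $\Psi\le2\psi$ on $[-1,\infty)$, because for $0\le u\le1$,
\[
2\psi(-u)-\psi(u)=\sum_{j\ge1}\frac{u^{2j}}{(2j)!}\Big(1-\frac{3u}{2j+1}\Big)\ge0 .
\]
As $V$ is finite dimensional, we may identify functions that agree almost surely. The set $B=\{g\in V:nE\Psi(g)\le x\}$ is then a compact, convex, symmetric neighborhood of $0$. By the usual comparison of volumes, there is $\mathcal N\subset B$ with at most $5^N$ elements such that $B\subset\mathcal N+\frac12B$.

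Let $\Delta(g)=\sum_{t=1}^n\{g(Z_t)-Eg\}$. For $g\in B$, \eqref{eq:D} and the inequality $\log y\le y-1$ give
\[
Ee^{\Delta(g)/(8q)}\le e^{nE\psi(g/8)/q}\le e^{x/(64q)},\qquad\text{so}\qquad
P\big(\Delta(g)>x/4\big)\le e^{-x/(64q)}.
\]
With the stated probability, therefore, $\Delta\le x/4$ on $\mathcal N$. On this event, linearity gives $\sup_B\Delta\le x/4+\frac12\sup_B\Delta$, that is, $\sup_B\Delta\le x/2$. For any $g\in V$, convexity shows that $g/s\in B$ when $s=1+nE\Psi(g)/x$. If $g\ge-1$, it follows that
\[
\Delta(g)\le\frac{sx}2=\frac x2+\frac n2E\Psi(g)\le\frac x2+nE\psi(g).
\]
Add $nEg$ to both sides. \done

\pf{Theorem~\ref{thm:LR}}
Fix an integer $k>256qd/\delta$. Let $D$ be the set of $z$ such that $|\partial^\nu f_\theta(z)|\le n^2$ for all $\theta\in K$ and $|\nu|\le k$. By Markov's inequality, $P(Z_1\notin D)=O(n^{-2})$.

Cover $K$ by $O(n^{4d/k})$ balls of radius $n^{-4/k}$ with centers $\theta_i\in K$. Let $V_i$ be the span of the functions $1_D\,\partial^\nu f_{\theta_i}$ with $|\nu|<k$, so that $\dim V_i\le k^d$. By Taylor's formula, for each $\theta\in K$ there is a function $g_\theta$ in some $V_i$ with
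\[
\sup_z|g_\theta-1_Df_\theta|\le Cn^2(n^{-4/k})^k=Cn^{-2}.
\]
Now $f_\theta\ge-\log2$ and $Ee^{f_\theta}=1$. Hence, uniformly in $\theta$, we have $g_\theta\ge-1$ for large $n$ and $Ee^{g_\theta}\le1+O(n^{-2})$.

Apply Lemma~\ref{lem:linear} to every $V_i$ with $x=\delta\log n$. Outside an event of probability
\[
O(n^{-1})+O\big(n^{4d/k-\delta/(64q)}\big)=o(1),
\]
its conclusion holds for all $i$, and $Z_1,\ldots,Z_n\in D$. Since $\log(p_\theta/p)\le2f_\theta$ by the inequality of arithmetic and geometric means, we then have, for all $\theta\in K$,
\[
\sum_{t=1}^n\log\frac{p_\theta(Z_t)}{p(Z_t)}\le2\sum_{t=1}^ng_\theta(Z_t)+O(n^{-1})\le\delta\log n+O(n^{-1}).
\]
As $\delta>0$ is arbitrary, the theorem follows. \done

\pf{Theorem~\ref{thm:main}}
Put $p=p_{\theta^o}$. The convex hull of $\Theta_m$ is a compact subset of $\mathcal O_m$. By Lemma~\ref{lem:smooth}, the functions $\log p_\theta$ and $f_\theta$, and each of their derivatives, are bounded on this hull by polynomials in $\zz$. These bounds are integrable under $p$. Thus Theorem~\ref{thm:LR} applies.

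So does the uniform ergodic theorem \citep{Rao62}, which reads as follows. If $\{Z_t\}$ is stationary and ergodic, $h(\theta,z)$ is continuous in $\theta$ on a compact set, and $E\sup_\theta|h(\theta,Z_0)|<\infty$, then almost surely $n^{-1}\sum_{t\le n}h(\theta,Z_t)$ converges uniformly to the continuous function $Eh(\theta,Z_0)$.

\step{1. Consistency}
On every $\Theta_m$, the function $n^{-1}\CTL(\theta)$ converges uniformly to $L(\theta)=E\ell_0(\theta)$, almost surely. By Jensen's inequality, $L(\theta)\le L(\theta^o)$, with equality exactly when $p_\theta=p$. As in \citet{Wald49}, compactness then gives $\mathrm{dist}(\hat\theta_{m_*},\Theta_*)\to0$. For $m<m_*$, it also gives
\[
\frac{\BIC(m)-\BIC(m_*)}n\to\frac23\Big\{L(\theta^o)-\max_{\Theta_m}L\Big\}>0 .
\]
For $m>m_*$, we use $\CTL(\hat\theta_{m_*})\ge\CTL(\theta^o)$ to obtain
\[
\BIC(m)-\BIC(m_*)\ge4\log n-\frac2{C_2}\big\{\CTL(\hat\theta_m)-\CTL(\theta^o)\big\}.
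\]
By Theorem~\ref{thm:LR}, this is positive with probability tending to one. Hence $P(\hat m=m_*)\to1$. This proves (b) and the first assertion of (a).

\step{2. Distinct regimes}
By \eqref{eq:p}, the density of $(X_0,X_1)$ under any $\theta\in\mathcal O_m$ has the form $\sum_{j=1}^mc_j(x_0)\varphi(x_1;\lambda_j(x_0),\sigma_j^2)$ with all $c_j(x_0)>0$. If the true triples are distinct, then for some $x_0$ the $m_o$ true normal components are distinct. Distinct normal densities are linearly independent, as one sees by comparing their right tails \citep{Teicher63}. So $p_\theta=p$ forces $m\ge m_o$, which completes (a).

\step{3. Asymptotic normality}
By Part~1, it suffices to treat $\hat\theta=\hat\theta_{m_o}$. This estimator eventually lies in a ball around $\theta^o$ in the interior of $\Theta_{m_o}$. Then $\nabla\CTL(\hat\theta)=0$, so
\[
0=\frac{\nabla\CTL(\theta^o)}{\sqrt n}
+\Big\{\int_0^1\frac1n\nabla^2\CTL\big(\theta^o+s(\hat\theta-\theta^o)\big)\,ds\Big\}\sqrt n\,(\hat\theta-\theta^o).
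\]
The matrix in braces tends to $\Sigma_1$ by the uniform ergodic theorem. Lemma~\ref{lem:smooth} allows us to differentiate $\int p_\theta=1$ under the integral sign, which gives $E\nabla\ell_0(\theta^o)=0$. By Theorem~\ref{thm:dep}, the first term converges in law to $N(0,\Omega)$, and (c) follows. \done

\pf{Proposition~\ref{prop:need}}
(i) Differentiating $\int p_\theta=1$ twice gives $\Sigma_1=-\Sigma_2$. Hence $\Sigma_2\Sigma_1^{-1}\Sigma_2=-\Sigma_2$, and $\Sigma_2$ is an invertible covariance matrix.

\smallskip
(ii) Put $s_t=2S_t-3\in\{-1,1\}$. Let $\theta^o$ have $\phi_1=\phi_2=1/2$, $\sigma_1=\sigma_2=1$ and $a_2=-a_1=A\ge1$, with any fixed $r_1,\alpha,\beta$. Then $X_0=AU+G$, where $U=\sum_{i\ge0}2^{-i-1}s_{-i}$ and $G=\sum_{i\ge0}2^{-i}e_{-i}$ do not depend on $A$. We have $|U|<1$ whenever $s_0\ne s_{-1}$, which has positive probability. Therefore
\[
E\log\tilde p_{\theta^o}(Z_0)\le-\tfrac38E(|X_0|-A)^2\le C-cA^2 .
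\]
Obtain $\theta'$ from $\theta^o$ by setting $\sigma_1=\sigma_2=A$. By scaling, $\tilde p_{\theta'}(z)\ge A^{-3}e^{-C\langle z/A\rangle}$, so $E\log\tilde p_{\theta'}(Z_0)\ge-3\log A-C$. For large $A$, the limiting criterion is thus larger at $\theta'$ than at $\theta^o$. By the uniform ergodic theorem, the maximizer eventually avoids a neighborhood of $\theta^o$.

\smallskip
(iii) The case $m=1$ is clear from \eqref{eq:p}. In the second case, $p_\theta$ depends on $(\alpha,\beta)$ only through the law of $(s_0,s_1,s_2)$. Rotation by $1/2$ shows that this law is symmetric under a global change of sign. It is therefore determined by $(Es_0s_1,Es_0s_2)$. The Fourier series of the square wave gives
\[
Es_0s_t=\sum_{j=1,3,5,\ldots}\frac8{\pi^2j^2}\,E\cos\{2\pi j(\epsilon_1+\cdots+\epsilon_t)\}.
\]
Let $R_N(u,v)$ be the value of this pair when the gamma law has mean $N+u$ and variance $v$, with $N$ an integer. As $N\to\infty$, the law of $\epsilon_1-N$ tends to the normal law with mean $u$ and variance $v$. So $R_N$ converges, locally uniformly on $\{v>0\}$, to
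\[
R(u,v)=\Big(\sum_{j=1,3,5,\ldots}\frac8{\pi^2j^2}\,e^{-2\pi^2j^2tv}\cos(2\pi jtu)\Big)_{t=1,2}.
\]
At $w_0=(1/4,1)$, the Jacobian $J$ of $R$ is diagonal. Its first diagonal entry is an alternating series whose terms strictly decrease in modulus, and its second is a series of positive terms. Hence $J$ is invertible. For all large $N$, the continuous map $w\mapsto w-J^{-1}\{R_N(w)-R(w_0)\}$ sends a fixed small closed ball around $w_0$ into itself. By Brouwer's fixed point theorem, $R_N$ takes the value $R(w_0)$ in that ball. Different $N$ give different gamma laws, all with the same $p_\theta$. \done

\end{document}
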